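# The Communication Cost of Robustness in Event-Triggered Distributed Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a sensor network whose asymptotic mean-square error must not exceed $d$ under any model within Kullback-Leibler tolerance $b$ of a nominal linear Gaussian model. We ask how often it must transmit when the actual mismatch is only $c\le b$. For every collectively detectable plant and every strongly connected network with ideal links and real-valued messages, we determine the least rate over all causal protocols. The result holds whenever $d$ exceeds a constant times $1+b$, and is tight up to factors independent of $d,b,c$. A single event-triggered strategy, which does not know $c$, attains it. When the modes that must be communicated lie on the unit circle, a dichotomy follows for fixed $b>0$ and large $d$. Under the nominal model, the best robust protocol transmits, in order of magnitude, either as rarely as the best non-robust protocol or as often as the best robust time-triggered one. A rank test decides between the two cases.

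**Index Terms.** Distributed estimation, event-triggered communication, model uncertainty, fundamental limits.

## I. Introduction

In a sensor network each node observes part of a dynamical system and relies on the other nodes for the rest. Since transmissions drain the batteries, it is natural to let a node speak only when its data call for it. Battistelli, Chisci and Selvi [2] showed that an event-triggered Kalman filter of this kind is stable under collective observability and strong connectivity.

The model used by such a filter is rarely exact. Ghion and Zorzi [1] therefore combined the scheme of [2] with the minimax filter of Levy and Nikoukhah [3], which protects against all models in a Kullback-Leibler ball. For a small radius, or tolerance, they proved that the error is bounded under the least favorable model. They give no bound on the transmission rate. In their simulations, the robust filters transmit more than the standard filter with the same thresholds.

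This leaves open what robustness has to cost. A tolerance is normally chosen larger than the mismatch one expects, and a periodic schedule pays for all of it at all times. The hope in combining robustness with event triggering is to pay only for the mismatch that actually occurs. The obstacle is that the ambiguity set concerns the global model, while each trigger sees local data.

Earlier results do not settle this question. For one sensor and a known scalar model, the gain over periodic sampling and the optimal trade-off are studied in [4], [5]. For one link under worst-case disturbances, open-loop schedules are optimal in the settings of [6], [7]. Rate bounds for a particular distributed parameter estimator appear in [8]. Attacks with small Kullback-Leibler divergence against a centralized detector are analyzed in [9]. Closest in spirit is [10], where an eavesdropping attacker silences one specific trigger. We are not aware of a bound, valid for all protocols, that separates the design tolerance from the actual mismatch.

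In this paper we determine the order of the least rate as a joint function of the accuracy $d$, the tolerance $b$ and the mismatch $c\le b$ (Theorems V.1 and V.2). We assume collective detectability, strong connectivity and $d\ge K(1+b)$. All constants depend on the plant, the sensors and the number of nodes. The orders for $c=b$ are those suggested by periodic sampling, and the substance of the result is the range $c<b$.

When the modes to be communicated lie on the unit circle, as in target tracking, the answer is governed by integers $m=s_0\ge s_1\ge\cdots$, which we call masking indices. For fixed $b>0$ and $d\to\infty$, the least rate of a robust protocol *under the nominal model* has order

$$d^{-1/(2m-1)}\quad\text{if } s_1<m,\qquad\qquad d^{-1/(2m)}\quad\text{if } s_1=m .$$

The first order is needed even without robustness. The second is that of robust periodic communication. In the second case, no trigger can save more than a constant factor, even when the model is exactly right.

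Several ideas are borrowed. The use of locally observable components is standard for distributed observers [11]. Local tests followed by a global resynchronization come from the monitoring of data streams [12]. Our converse combines Le Cam's two-point method with the rectangle argument of communication complexity [13], and it is analogous to the non-adaptivity of honest confidence intervals [14].

Section II states the problem and defines the indices. Section III describes the strategy, and Section IV analyzes it. Section V proves the converse and the main theorems. Section VI gives examples, and Section VII concludes.

*Notation.* The letter $K$ denotes a large constant that depends only on the system matrices and the number of nodes, and may change from line to line. We write $f\asymp g$ if $g/K\le f\le Kg$. Intervals are sets of consecutive integers. For an eigenvalue $\lambda$ of $A$, we set $A_\lambda=A-\lambda I$. The generalized eigenspace is $X_\lambda\subseteq\mathbb C^n$ and the spectral projector is $\Pi_\lambda$, which is a polynomial in $A$. The sums of $\Pi_\lambda$ over $|\lambda|<1$ and over $|\lambda|>1$ are $\Pi_-$ and $\Pi_+$. For $|\lambda|=1$ we put $h^{(l)}_t=\binom tl\lambda^{t-l}$ and $h^{(-1)}=0$, so that

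$$h^{(l)}_{t+1}=\lambda h^{(l)}_t+h^{(l-1)}_t,\qquad A^t=\sum_{l\ge0}h^{(l)}_tA_\lambda^l .$$

## II. Problem formulation

Consider a digraph with $N$ nodes and the system

$$x_{t+1}=Ax_t+Bw_t,\qquad y^i_t=C^ix_t+D^iv^i_t,\qquad i=1,\dots,N, \tag{1}$$

where $x_t\in\mathbb R^n$. As in [1], $B$ and $D^i$ have full row rank, and we take them square without loss of generality. A node without a sensor has $C^i=0$. Node $i$ must estimate $L^ix_t$, and its error is $e^i_t$. The setting of [1] is $L^i=I$, while a pure relay has $L^i=0$.

Let $\varepsilon_t=\mathrm{col}(w_t,v^1_t,\dots,v^N_t)$. A *model* is a law $\tilde{\mathbb P}$ of $(x_0,\varepsilon_0,\varepsilon_1,\dots)$ in which $x_0$ has a prescribed Gaussian law. In the nominal model $\mathbb P$, the $\varepsilon_t$ are independent $\mathrm N(0,I)$ vectors, independent of $x_0$. The ambiguity set $\mathcal B(b)$ consists of the models such that

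$$\tilde{\mathbb E}\,D_{KL}\big(\tilde{\mathbb P}(\varepsilon_t\in\cdot\mid x_0,\varepsilon_0,\dots,\varepsilon_{t-1})\,\big\|\,\mathrm N(0,I)\big)\le b\quad\text{for all }t. \tag{2}$$

A *bias model* adds a deterministic sequence $u_t$ to the nominal noise. It belongs to $\mathcal B(b)$ if $\|u_t\|^2\le 2b$ for all $t$. The ambiguity set of [1], [3] contains these bias models and is contained in $\mathcal B(b)$. Our lower bounds use only bias models and our upper bounds cover all of $\mathcal B(b)$, so the results hold for that set too.

A *protocol* operates as follows. At time $t$, node $j$ decides whether to broadcast to its out-neighbors ($\sigma^j_t=1$) or not ($\sigma^j_t=0$). The decision and the message, a real vector, are measurable functions of $y^j_0,\dots,y^j_t$, of the messages received before $t$, and of a common random seed independent of the plant. The estimate may also use the messages sent at time $t$. Nodes may draw any inference from timing and from silence. The filters of [1], [2] are protocols in this sense.

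A protocol is *$(d,b)$-accurate* if

$$\limsup_{t\to\infty}\tilde{\mathbb E}\|e^i_t\|^2\le d\quad\text{for all } i\text{ and all }\tilde{\mathbb P}\in\mathcal B(b). \tag{3}$$

Its rate is $r(\tilde{\mathbb P})=\limsup_{H\to\infty}\frac1{NH}\sum_{t<H}\sum_j\tilde{\mathbb E}\sigma^j_t$. For $0\le c\le b$, we wish to determine

$$R(d,b,c)=\inf_{(d,b)\text{-accurate protocols}}\ \sup_{\tilde{\mathbb P}\in\mathcal B(c)}r(\tilde{\mathbb P}). \tag{4}$$

Let $U_j\subseteq\mathbb C^n$ be the unobservable subspace of $(A,C^j)$. We use the following assumptions.

- **A1.** The pair $(A,\mathrm{col}(C^1,\dots,C^N))$ is detectable.
- **A2.** The network is strongly connected.
- **A3.** $L^i(U_i\cap X_\lambda)=0$ for all $i$ and all $|\lambda|>1$.

Assumption A3 says that no exponentially unstable mode has to be communicated. Theorem V.2 treats the opposite case.

For $|\lambda|=1$ and $k\ge0$, define

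$$\begin{aligned}V_{\lambda,k}&=X_\lambda\cap\bigcap_{j=1}^N\big(U_j+\operatorname{Im}A_\lambda^k\big),\\ s_k&=\min\{s\ge0:\ L^iA_\lambda^s(U_i\cap V_{\lambda,k})=0\ \text{ for all } i\text{ and all }|\lambda|=1\}.\end{aligned} \tag{5}$$

We call $s_0,s_1,\dots$ the *masking indices* and set $m=s_0$. They are obtained by rank computations. A direction belongs to $V_{\lambda,k}$ when each sensor can mistake a disturbance along it for one entering $k$ integrations earlier. Different sensors may be misled in different ways.

**Proposition II.1.** *Under A1, $s_k-1\le s_{k+1}\le s_k$ for all $k$, and $s_n=0$.*

*Proof.* The spaces $U_i$ and $V_{\lambda,k}$ are $A$-invariant, and $A_\lambda V_{\lambda,k}\subseteq V_{\lambda,k+1}\subseteq V_{\lambda,k}$. This gives the inequalities. If $\xi\in V_{\lambda,n}$, then for each $j$ we have $\xi=\zeta+A_\lambda^n\eta$ with $\zeta\in U_j$. Applying $\Pi_\lambda$ gives $\xi=\Pi_\lambda\zeta\in U_j$. Hence $\xi=0$ by A1. ∎

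## III. Adaptive event-triggered strategy

We assume A1–A3 and fix a threshold $\alpha\ge1+b$. Time is divided into frames $[fN,(f+1)N)$. In some frames, called *refreshed*, the nodes share their data. In the others, each node relies on its own sensor and on the silence of the rest. What this silence certifies changes with the time elapsed since the last refresh.

Let $n_0=3N+n$. We say that a process has *finite memory* if it equals $\sum_{l=0}^{n_0}M_l\varepsilon_{t-l}$ for $t\ge n_0$, where the $M_l$ depend only on the system matrices and $N$. The strategy has five steps.

**Local reading.** Let $O_j$ be the observability matrix of $(A,C^j)$ and $O_j^\dagger$ its pseudoinverse. Then $P_j=O_j^\dagger O_j$ is the orthogonal projector with kernel $U_j$, and $P_jA^lP_j=P_jA^l$ by invariance. Node $j$ computes

$$q^j_t=P_jA^{n_0}O_j^\dagger\,\mathrm{col}(y^j_{t-n_0},\dots,y^j_{t-n_0+n-1}),$$

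which is available more than $3N$ steps before $t$. By (1), the reading error $\tilde q^j_t=q^j_t-P_jx_t$ has finite memory. So does the local residual

$$\omega^j_t=P_j(q^j_{t+1}-Aq^j_t)=P_j(Bw_t+\tilde q^j_{t+1}-A\tilde q^j_t).$$

**Test.** Given $t$, let $\tau$ be the last instant of the latest refreshed frame before the frame of $t$. The *age* is $a=t-\tau$. The *level* $k=k(a)$ is the least $k$ such that

$$s_k=0\qquad\text{or}\qquad a^{2s_k}(b+1/a)\le\alpha . \tag{6}$$

For each eigenvalue with $|\lambda|=1$, let $W_j$ be the orthogonal projector with kernel $U_j+\operatorname{Im}A_\lambda^k$. We omit its dependence on $\lambda$ and $k$. Node $j$ passes the test for instant $t$ if, for every such $\lambda$,

$$a^{2s_k}\max_{\tau\le t'\le t}\|\delta^j_{t'}\|^2\le\alpha,\qquad \delta^j_{t'}=W_j\big(q^j_{t'}-A^{t'-\tau}q^j_\tau\big). \tag{7}$$

At level zero $W_j=0$, so the test cannot fail.

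**Information exchange.** The first frame starting after $n_0$ is refreshed. For each later frame $f$, at the start of frame $f-2$, every node evaluates its tests for all instants of frame $f$. If a test fails, the node broadcasts an alarm, which every other node forwards once. In that case frame $f$ is refreshed: at each step of frame $f-1$, every node broadcasts all the readings for frame $f$ that it knows. Simultaneous messages of a node are merged.

By A2, each of these floods ends within its frame. Hence all nodes know the status of frame $f$ when they test frame $f+1$, and they know all readings of a refreshed frame when it begins. A refresh costs each node at most $N+1$ broadcasts.

**Information fusion.** By A1, $I-\Pi_-$ vanishes on $\bigcap_j\ker P_j$. Thus $I-\Pi_-=\sum_jG_jP_j$ for some real matrices $G_j$. In a refreshed frame, node $i$ outputs $L^i\hat x_t$, where

$$\hat x_t=\sum_jG_jq^j_t=(I-\Pi_-)x_t+\sum_jG_j\tilde q^j_t. \tag{8}$$

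**Prediction.** Let $t$ lie in a frame that is not refreshed. Put $k=k(a)$ and $s=s_k$, and fix $|\lambda|=1$. The space $U_i\cap\bigcap_j\ker W_j$ is $A$-invariant, so $\Pi_\lambda$ maps it into $U_i\cap V_{\lambda,k}$. By (5), there are matrices $Y_0,\dots,Y_N$, depending on $i,\lambda,k$, such that

$$L^iA_\lambda^{s}\Pi_\lambda=Y_0P_i+\sum_{j=1}^NY_jW_j. \tag{9}$$

Define the summation operator $(S\phi)_t=\sum_{t'=\tau}^{t-1}\lambda^{t-1-t'}\phi_{t'}$. Node $i$ computes

$$\begin{aligned}\hat\phi_{t'}&=Y_0q^i_{t'}+\sum_jY_jW_jA^{t'-\tau}q^j_\tau,\qquad \tau\le t'\le t,\\ \hat z_{\lambda,t}&=\sum_{l<s}h^{(l)}_aL^iA_\lambda^l\Pi_\lambda\hat x_\tau+(S^s\hat\phi)_t .\end{aligned} \tag{10}$$

It outputs the real part of $L^i\Pi_+q^i_t+\sum_{|\lambda|=1}\hat z_{\lambda,t}$.

## IV. Accuracy and rate analysis

For a process $\phi$ and an interval $I$, define

$$\operatorname{osc}_I(\phi)=\max_{\lambda}\ \max_{I'\subseteq I}\Big\|\sum_{t\in I'}\lambda^{-t}\phi_t\Big\|,$$

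where $I'$ ranges over intervals, and $\lambda$ over $1$ and the eigenvalues of modulus one. This quantity bounds $\|\phi_t\|$ for $t\in I$. Each application of $S$ on $[\tau,t]$ multiplies the maximum norm by at most $a$. Therefore

$$\|(S^l\phi)_{t'}\|\le a^{l-1}\operatorname{osc}_{[\tau,t)}(\phi),\qquad l\ge1,\quad \tau\le t'\le t. \tag{11}$$

**Proposition IV.1.** *Assume A1–A3. There is a constant $K_1\ge1$, independent of $b$ and $\alpha$, such that for all $i$*

$$\limsup_{t\to\infty}\ \sup_{\tilde{\mathbb P}\in\mathcal B(b)}\tilde{\mathbb E}\|e^i_t\|^2\le K_1\alpha .$$

*Proof.* By Lemma A.1 in the Appendix with $T=1$, every finite-memory process has second moment at most $K(1+b)\le K\alpha$. By Minkowski's inequality, the same bound holds for $\Pi_-x_t$, up to a transient that vanishes uniformly in the model. In view of (8), this settles the refreshed frames.

By A3, $L^i\Pi_+=L^i\Pi_+P_i$, so $L^i\Pi_+(x_t-q^i_t)$ has finite memory. It remains to bound $L^i\Pi_\lambda x_t-\hat z_{\lambda,t}$ in a frame that is not refreshed.

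Put $\phi^{(l)}_t=L^iA_\lambda^l\Pi_\lambda x_t$. Then $\phi^{(l)}_{t+1}=\lambda\phi^{(l)}_t+\phi^{(l+1)}_t+L^iA_\lambda^l\Pi_\lambda Bw_t$. Solving these recursions from $\tau$ for $l=0,\dots,s-1$ gives

$$\phi^{(0)}_t=\sum_{l<s}h^{(l)}_a\phi^{(l)}_\tau+(S^s\phi^{(s)})_t+\sum_{l<s}L^iA_\lambda^l\Pi_\lambda B(S^{l+1}w)_t .$$

From (9) and $W_jP_j=W_j$, we also have

$$\phi^{(s)}-\hat\phi=\sum_jY_j\delta^j-Y_0\tilde q^i-\sum_jY_jW_j\tilde q^j .$$

All nodes passed the test (7), so $\|(S^s\delta^j)_t\|\le\sqrt\alpha$. Let $\psi=\mathrm{col}(w,\tilde q^1,\dots,\tilde q^N)$. Subtracting (10) and using (8), (11) and $|h^{(l)}_a|\le a^l$, we obtain

$$\|\phi^{(0)}_t-\hat z_{\lambda,t}\|\le K\sqrt\alpha+\begin{cases}K\|\psi_t\|,&s=0,\\ Ka^{s-1}\operatorname{osc}_{[\tau,t]}(\psi),&s\ge1.\end{cases}$$

For $s_k\ge1$, let $T_k$ be the largest integer $a$ satisfying the inequality in (6). Whatever the random values of $\tau$ and $k$, the last term is at most

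$$K\|\psi_t\|+K\sum_{k:\,s_k\ge1}T_k^{s_k-1}\operatorname{osc}_{[t-T_k,t]}(\psi).$$

These intervals are deterministic. By Lemma A.1, the $k$-th summand has second moment at most $KT_k^{2s_k}(b+1/T_k)\le K\alpha$. ∎

From now on we take $d\ge K_1(1+b)$ and $\alpha=d/K_1$, so the strategy is $(d,b)$-accurate. If $m=0$, the level is always zero and so is the rate. For $m\ge1$ and real $T\ge1$, define

$$F(T)=\max_{k:\,s_k\ge1}T^{2s_k}\min\big\{b+1/T,\ (c+1/T)\,T^{2k}\big\}. \tag{12}$$

The function $F$ is continuous, $F(1)=1+c$, and $F(T)/T$ is nondecreasing. Hence there is a unique $T_*\ge1$ with $F(T_*)=d$.

The rate of the strategy is controlled by what the sensors see individually. In the spirit of the local tolerances of [1], define the *local mismatch*

$$c_j(\tilde{\mathbb P})=\limsup_{H\to\infty}\frac1H D_{KL}\big(\tilde{\mathbb P}^j_H\,\|\,\mathbb P^j_H\big),$$

where $\tilde{\mathbb P}^j_H$ and $\mathbb P^j_H$ are the laws of $(y^j_0,\dots,y^j_{H-1})$. By the chain rule and data processing, $c_j\le c$ on $\mathcal B(c)$.

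**Proposition IV.2.** *Assume A1–A3 and $m\ge1$. If $\max_jc_j(\tilde{\mathbb P})\le c\le b$, then $r(\tilde{\mathbb P})\le K/T_*$.*

*Proof.* Let $T=\lfloor T_*/K_2\rfloor$, with a constant $K_2\ge K_1$ to be chosen. If $T=0$, the claim follows from $r\le1$. Otherwise $T\ge T_*/(2K_2)$ and $F(T)\le K_1\alpha/K_2\le\alpha$.

Assign to each refreshed frame after the first one a failed test, with node $j$ and interval $[\tau,t)$. These intervals are disjoint. Those with $a>T$ thus occur with frequency at most $1/T$.

Consider a failed test with $a\le T$. Its level satisfies $k\ge1$, and (6) is false for $k-1$. Writing $s=s_{k-1}$, we have $s\ge1$ and

$$T^{2s}(b+1/T)\ge a^{2s}(b+1/a)>\alpha\ge F(T).$$

Hence, in the term of index $k-1$ of (12), the minimum is attained by the second entry. This gives

$$T^{2(s+k-1)}(c+1/T)\le K_1\alpha/K_2. \tag{13}$$

Condition (6) depends on $k$ only through $s_k$. Thus $s_k\ne s$, and $s_k=s-1$ by Proposition II.1.

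Since $W_jA^lP_j=W_jA^l$ and $W_jA_\lambda^k=0$, telescoping gives

$$\delta^j_{t'}=\sum_{t''=\tau}^{t'-1}W_jA^{t'-1-t''}\omega^j_{t''}=\sum_{l=1}^kW_jA_\lambda^{l-1}(S^l\omega^j)_{t'} .$$

By (11), the failure of (7) implies $\alpha<KT^{2(s+k-2)}\operatorname{osc}_{[\tau,t)}(\omega^j)^2$. Combining this with (13), we get

$$\operatorname{osc}_{[\tau,t)}(\omega^j)^2>\frac{K_2}{KK_1}\,T(1+cT).$$

Choose $K_2$ so that the fraction is at least the constant $\Lambda$ of Lemma A.2. By that lemma, such intervals have expected frequency at most $K/T$ for each $j$. Each refresh costs at most $N+1$ broadcasts per node, and the claim follows. ∎

## V. The least transmission rate

We now show that no protocol does better. For a bias $u=(u_0,\dots,u_T)$, let $x_t(u)$ and $y^j_t(u)$ be the responses of (1) to $\varepsilon=u$ from the zero state. Given $|\mu|\le1$ and $\theta\in\mathbb C^n$, let $u[\theta]$ be the bias with $Bw_t=\operatorname{Re}(\mu^t\theta)$ and $v^j_t=0$, where $0^0=1$.

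The next result says that a harmful bias forces transmissions if it looks ordinary to each sensor separately.

**Proposition V.1.** *There is a constant $\kappa>0$, depending only on $B$ and $N$, with the following property. Suppose that an integer $T\ge1$, a number $|\mu|\le1$, a node $i$, a bias $u$ and vectors $\theta_1,\dots,\theta_N$ satisfy:*

*(a) $y^i(u)=0$ and $y^j(u)=y^j(u[\theta_j])$ on $[0,T]$ for all $j$;*

*(b) $\|\theta_j\|^2\le\kappa(c+1/T)$ for all $j$, and $\|u_t\|^2\le\kappa(b+1/T)$ for all $t$;*

*(c) $\|L^ix_T(u)\|\ge8\sqrt d$.*

*Then $R(d,b,c)\ge1/(32N^2T)$.*

*Proof.* Fix a $(d,b)$-accurate protocol, put $p=1/(8N)$, and take $\kappa\le1/64$. Divide time into blocks of $T+1$ steps. In block $l$, let the noise be $\varepsilon^0+u[\Theta_l]$. Here $\varepsilon^0$ is nominal noise, and the $\Theta_l$ are independent and uniform on the ball of radius $\sqrt{c/2}/\|B^{-1}\|$ in $\mathbb C^n$. Given $\Theta=(\Theta_l)$, this is a bias model in $\mathcal B(c)$, with bias of norm at most $\sqrt{c/2}$.

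For a set $J$ of blocks, let $\mathbb Q_J$ be the joint law of the seed, $x_0$, $\Theta$ and $\varepsilon^0$ after shifting $\varepsilon^0$ by $u$ in each block of $J$. Its expectation is $\mathbb E_J$. Let $\mathcal E_l$ be the event that some node transmits in block $l$. Let $\mathcal F_l$ be the event that $\|e^i\|\ge4\sqrt d$ at the last instant of that block.

*Step 1: one block.* We claim that, for finite $J$ and any block $l$ later than those of $J$,

$$\mathbb Q_J(\mathcal E_l)\le p\quad\Longrightarrow\quad\mathbb Q_J(\mathcal F_l)+\mathbb Q_{J\cup\{l\}}(\mathcal F_l)\ge5/8. \tag{14}$$

Let $\mathcal H$ consist of the seed, $x_0$ and all noise before block $l$. Let $\mathcal E^j$ be the event that node $j$ would transmit in the block if it received nothing during the block. This event is determined by $\mathcal H$ and by the values of $y^j$ in the block. Considering the earliest transmission shows that $\mathcal E_l=\bigcup_j\mathcal E^j$.

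By (a), adding $u$ affects $(\mathcal H,y^j)$ exactly as adding $u[\theta_j]$ does. The latter can be viewed in two ways.

- It is a shift of $\varepsilon^0$. By Pinsker's inequality, this changes the law by at most $K\sqrt T\|\theta_j\|$ in total variation.
- If $c>0$, it is a shift of $\Theta_l$ by $\theta_j$. This changes the law by at most $K\|\theta_j\|/\sqrt c$.

By (b), the smaller bound is at most $K\sqrt{2\kappa}$, which is at most $p$ for small $\kappa$. Hence $\mathbb Q_{J\cup\{l\}}(\mathcal E^j)\le2p$, and $\mathbb Q_{J\cup\{l\}}(\mathcal E_l)\le2Np$.

Now run the protocol twice on the same random inputs, with and without $u$ in block $l$. With probability at least $1-(2N+1)p\ge5/8$, both runs are silent throughout the block. Since $y^i(u)=0$, node $i$ then ends the block with the same estimate in both runs. By (c), one of the two errors is at least $4\sqrt d$. This proves (14).

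*Step 2: infinitely many blocks.* Suppose that the supremum of the rate over the bias models in $\mathcal B(c)$ is less than $1/(32N^2T)$. Let $Z_h$ be the fraction of the first $h$ blocks in which some node transmits. The reverse Fatou lemma, applied to the average over $\Theta$, gives $\limsup_h\mathbb E_\emptyset Z_h<p$. A subsequence of $Z_h$ converges weakly in $L^2(\mathbb Q_\emptyset)$ to some $Z$ with values in $[0,1]$, and $\mathbb E_\emptyset Z<p$.

For finite $J$, the density of $\mathbb Q_J$ with respect to $\mathbb Q_\emptyset$ is $\prod_{l\in J}\Gamma_l$. The Gaussian likelihood ratios $\Gamma_l$ are independent, identically distributed and square integrable, with mean one. This has two consequences.

- Along the subsequence, $\mathbb E_JZ_h\to\mathbb E_JZ$. Thus $\mathbb E_JZ<p$ implies that $\mathbb Q_J(\mathcal E_l)\le p$ for infinitely many $l$.
- The bounded orthogonal sequence $\Gamma_l-1$ tends weakly to zero. Thus $\mathbb E_{J\cup\{l\}}Z\to\mathbb E_JZ$ as $l\to\infty$.

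Suppose first that $b<1/T$. Then $\sum_t\|u_t\|^2\le4\kappa$, so $\mathbb Q_\emptyset$ and $\mathbb Q_{\{l\}}$ differ by at most $1/8$ in total variation. By (14), $\mathbb Q_\emptyset(\mathcal F_l)\ge1/4$ for infinitely many $l$. In this case we set $J=\emptyset$.

Suppose next that $b\ge1/T$. Then $\|u_t\|^2\le b/2$, so the total bias never exceeds $\sqrt{2b}$ in norm. Starting from $J=\emptyset$, repeat the following operation. Choose $l$, larger than all earlier choices, such that $\mathbb Q_J(\mathcal E_l)\le p$ and $\mathbb E_{J\cup\{l\}}Z<p$. Add $l$ to $J$ if $\mathbb Q_{J\cup\{l\}}(\mathcal F_l)\ge1/4$. If not, (14) gives $\mathbb Q_J(\mathcal F_l)\ge1/4$, and we leave $J$ unchanged. The condition $\mathbb E_JZ<p$ is preserved, and by causality later additions do not alter the probability of $\mathcal F_l$.

In both cases, the final set $J$ satisfies $\mathbb Q_J(\mathcal F_l)\ge1/4$ for infinitely many $l$. By the reverse Fatou lemma, $\limsup_l\mathbb Q_J(\mathcal F_l\mid\Theta)\ge1/4$ for some value of $\Theta$. This value defines a bias model in $\mathcal B(b)$ under which $\limsup_t\tilde{\mathbb E}\|e^i_t\|^2\ge4d$, contradicting (3). ∎

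The masking indices describe how harmful such a bias can be made.

**Proposition V.2.** *Assume A1, $m\ge1$ and $d\ge1+b$. Then $R(d,b,c)\ge1/(KT_*)$.*

*Proof.* Fix $k$ with $s_k\ge1$. By (5), there are $i$, $|\lambda|=1$ and $\xi\in U_i\cap V_{\lambda,k}$ such that $L^iA_\lambda^l\xi$ is nonzero for $l=s_k-1$ and zero for $l\ge s_k$. Choose vectors $\eta_j$ with $\xi-A_\lambda^k\eta_j\in U_j$, taking $\eta_i=0$. Set

$$g^j_t=\sum_{l=1}^kh^{(l)}_tA_\lambda^{l-1}\eta_j .$$

Then $g^j_0=0$ and, by telescoping,

$$g^j_{t+1}-Ag^j_t=\lambda^t\eta_j-h^{(k)}_tA_\lambda^k\eta_j. \tag{15}$$

For $\gamma\in\mathbb C$, take $\mu=\lambda$ and $\theta_j=\gamma\eta_j$, and define $u$ by

$$Bw_t=\operatorname{Re}\big(\gamma h^{(k)}_t\xi\big),\qquad D^jv^j_t=\operatorname{Re}\big(\gamma C^jg^j_t\big).$$

Let $\chi_t$ and $\chi^j_t$ be the zero-state responses of the state equation to the forcing terms $h^{(k)}_t\xi$ and $\lambda^t\eta_j$. By (15), $\chi+g^j-\chi^j$ starts at zero and is driven by $h^{(k)}_t(\xi-A_\lambda^k\eta_j)\in U_j$. It therefore stays in $U_j$, and $C^j(\chi_t+g^j_t)=C^j\chi^j_t$. Since $\eta_i=0$, condition (a) follows.

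On $[0,T]$ we have $\|u_t\|\le K|\gamma|T^k$, and $\|\theta_j\|\le K|\gamma|$. Thus (b) holds for

$$|\gamma|^2=K^{-1}\min\{c+1/T,\ (b+1/T)T^{-2k}\}.$$

Moreover, $\chi_T=\sum_{l\ge0}h^{(k+l+1)}_TA_\lambda^l\xi$, so $\|L^i\chi_T\|\ge T^{k+s_k}/K$ for $T\ge K$. Taking $\gamma$ either real or imaginary, we get $\|L^ix_T(u)\|^2\ge|\gamma|^2\|L^i\chi_T\|^2/2$. If $k$ attains the maximum in (12), this is at least $F(T)/K$.

Finally, take $T=\lceil K_3T_*\rceil$, so that $F(T)\ge K_3d$. For a large constant $K_3$, condition (c) holds, and Proposition V.1 applies. ∎

To state the result explicitly, define for $s\ge1$

$$\rho_s(c)=d^{-1/(2s-1)}+(c/d)^{1/(2s)} .$$

**Theorem V.1.** *Assume A1–A3. There is a constant $K$ such that the following holds for all $0\le c\le b$ and $d\ge K(1+b)$. If $m=0$, then $R(d,b,c)=0$. If $m\ge1$, then*

$$R(d,b,c)\ \asymp\ \max_{k:\,s_k\ge1}\ \min\big\{\rho_{s_k}(b),\ \rho_{s_k+k}(c)\big\}. \tag{16}$$

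*The strategy of Section III, tuned to $d$ and $b$, attains this order for all $c\in[0,b]$ simultaneously.*

*Proof.* The case $m=0$ was settled in Section IV. For $m\ge1$, Propositions IV.1, IV.2 and V.2 give $R\asymp1/T_*$. Let $T(s,c)$ solve $cT^{2s}+T^{2s-1}=d$. Both terms are at most $d$ and one is at least $d/2$, so $\rho_s(c)/2\le1/T(s,c)\le2\rho_s(c)$. By (12),

$$T_*=\min_{k:\,s_k\ge1}\max\{T(s_k,b),\,T(s_k+k,c)\},$$

which yields (16). ∎

We call a protocol *time-triggered* if its transmission instants do not depend on the measurements.

**Corollary V.1.** *In the setting of Theorem V.1, let $m\ge1$.*

1. *Without robustness, $R(d,0,0)\asymp d^{-1/(2m-1)}$. The least rate of a $(d,b)$-accurate time-triggered protocol is $\asymp\rho_m(b)$.*
2. *Fix $b>0$ and let $d\to\infty$. Then $R(d,b,0)$ has order $d^{-1/(2m-1)}$ if $s_1<m$, and it has the time-triggered order $(b/d)^{1/(2m)}$ if $s_1=m$.*
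3. *We have $R(d,b,c)\asymp R(d,c,c)$ on the whole range of Theorem V.1 if and only if $s_m=0$.*

*Proof.* The function $\rho_s(c)$ is nondecreasing in $s$ and $c$, and the term $k=0$ in (16) equals $\rho_m(c)$. Hence $R(d,c,c)\asymp\rho_m(c)$.

The rate of a time-triggered protocol does not depend on the model, so it is at least $R(d,b,b)$. Conversely, refresh one frame in every $\lfloor T_0/N\rfloor+1$, with $T_0$ as in the proof of Proposition IV.1. The level then stays at zero in the other frames, that proof still applies, and the rate is at most $K/T_0\le K\rho_m(b)$. This proves item 1.

If $s_1<m$, any term with $k\ge1$ is at most $\rho_{m-1}(b)=o(d^{-1/(2m-1)})$. If $s_1=m$, the term $k=1$ is $\min\{\rho_m(b),d^{-1/(2m+1)}\}$. This equals $\rho_m(b)$ for large $d$, and no term is larger. This proves item 2.

If $s_m=0$, Proposition II.1 gives $s_k+k=m$ for $k\le m$, so (16) reduces to $\rho_m(c)$. If $s_m\ge1$, take $c=0$ and $b\asymp d$. The term $k=m$ is then at least $d^{-1/(2m+1)}/K$, which is not $O(\rho_m(0))$. This proves item 3. ∎

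When A3 fails, the tolerance does not affect the order of the rate.

**Theorem V.2.** *Assume A1 and A2, and suppose that A3 fails. There is a constant $K$ such that, for $0\le c\le b$ and $d\ge K(1+b)$,*

$$R(d,b,c)\asymp\frac1{\log\big(d/(1+c)\big)} .$$

*One protocol attains this order for all $c\in[0,b]$.*

*Proof.* Take $|\lambda|>1$ and $\xi\in U_i\cap X_\lambda$ with $L^i\xi\ne0$. In Proposition V.1 use $\mu=0$, $u=u[\gamma\xi]$ and $\theta_j=\gamma\xi$, where $|\gamma|^2=(c+1/T)/K$. Conditions (a) and (b) hold. The vector $\lambda^{-t}L^iA^t\xi$ is a nonzero polynomial in $t$. For $T\ge K$ and a suitable phase of $\gamma$, it follows that

$$\|L^ix_T(u)\|^2\ge(1+c)|\lambda|^{2T}/(KT).$$

So (c) holds for $T=\lceil K\log(d/(1+c))\rceil$, which gives the lower bound.

For the upper bound, replace the test (7) by $\|P_j(q^j_t-A^aq^j_\tau)\|^2\le\alpha$. Outside the refreshed frames, let node $i$ output $L^i\sum_jG_jP_jA^aq^j_\tau$. This is within $K\sqrt\alpha$ of $L^i\hat x_t$. By the first paragraph of the proof of Proposition IV.1, the protocol is $(d,b)$-accurate for $\alpha=d/K$.

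By telescoping, a failed test with $a\le T$ implies $\operatorname{osc}_{[\tau,t)}(\omega^j)^2>\alpha e^{-KT}$. Let $T=\lfloor\log(d/(1+c))/K_4\rfloor$. If $T=0$, the bound follows from $r\le1$. Otherwise, for a large constant $K_4$, we have $\alpha e^{-KT}\ge\Lambda T(1+cT)$. Lemma A.2 then gives $r\le K/T$, as in Proposition IV.2. ∎

## VI. Examples

**Target tracking.** The plant simulated in [1] consists of three double integrators. The sensors measure positions along two axes, and the nodes without sensors estimate the whole state. Here $V_{1,1}$ is the position subspace and $V_{1,2}=0$, so the indices are $(2,1,0)$. Therefore

$$R(d,b,c)\asymp d^{-1/3}+(c/d)^{1/4},$$

and the design tolerance costs at most a constant factor.

**Dead reckoning.** Let $x$ consist of the position and velocity of a vehicle, with $A=\begin{bmatrix}1&1\\0&1\end{bmatrix}$. The vehicle measures its velocity and must estimate $x$. A remote station measures the entire state. The position axis equals both the unobservable subspace of the vehicle and $\operatorname{Im}(A-I)$. The indices are thus $(1,1,0)$, and

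$$R(d,b,0)\asymp d^{-1}+\min\big\{\sqrt{b/d},\ d^{-1/3}\big\}. \tag{17}$$

Any fixed $b>0$ raises the nominal rate from order $d^{-1}$ to order $d^{-1/2}$.

The bias of Proposition V.2 explains why. It adds a ramp $\gamma t$ to the position equation and to the velocity measured by the station. The vehicle sees no change, and the station sees a constant acceleration $\gamma$. For $\gamma$ of order $\sqrt b/T$, the position moves by order $\sqrt b\,T$ in $T$ steps. The divergence accumulated at the station over the whole window is only of order $b/T$. The two nodes can discover the error only by comparing their data.

**A convoy.** Two vehicles share one velocity state, and each measures its own position. A third node, without a sensor, must estimate the difference of the positions, and nothing is required of the vehicles. The space $V_{1,1}$ contains both position axes. The indices are again $(1,1,0)$, so (17) holds.

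## VII. Conclusion

We have determined the order of the transmission rate that a detectable, strongly connected network needs in order to guarantee a given accuracy over a Kullback-Leibler ambiguity set, as a function of the mismatch that actually occurs. For modes on the unit circle, the masking indices decide whether event triggering can avoid paying for the unused part of the tolerance. When it cannot, the cause is a model error for which every sensor has its own plausible explanation.

The constants depend on the system matrices and on $N$, and we have not optimized them. The converse uses the fact that (3) constrains the error at every large time. It makes no claim about time-averaged errors.

## Appendix

We use the chain rule for $D_{KL}$ and the Donsker–Varadhan inequality [15]: for $Z\ge0$,

$$\tilde{\mathbb E}Z\le D_{KL}(\tilde{\mathbb P}\|\mathbb P)+\log\mathbb Ee^Z. \tag{18}$$

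We also use Lévy's inequality. For sums of independent symmetric real variables, the probability that some partial sum exceeds $x$ in modulus is at most twice the same probability for the full sum. For an interval $I\subset[n_0,\infty)$, let $I^+$ be $I$ extended by $n_0$ points to the left.

**Lemma A.1.** *Let $\phi$ have finite memory, and let $I\subset[n_0,\infty)$ be an interval with at most $T$ points, $T\ge1$. Then*

$$\mathbb E\exp\frac{\operatorname{osc}_I(\phi)^2}{KT}\le2,\qquad \tilde{\mathbb E}\operatorname{osc}_I(\phi)^2\le KT^2(b+1/T)\quad\text{for }\tilde{\mathbb P}\in\mathcal B(b).$$

*Proof.* We have $\operatorname{osc}_I(\phi)\le K\operatorname{osc}_{I^+}(\varepsilon)$. Under $\mathbb P$, each real or imaginary coordinate of $\sum_{t\in I^+}\lambda^{-t}\varepsilon_t$ is a sum of independent centered Gaussian variables, with total variance at most $T+n_0$. Lévy's inequality gives $\mathbb P(\operatorname{osc}_I(\phi)>x)\le Ke^{-x^2/(KT)}$. Integrating and enlarging $K$ proves the first claim.

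By (2), the chain rule and convexity, the law of $(\varepsilon_t)_{t\in I^+}$ has divergence at most $b(T+n_0)$ from its nominal law. The second claim now follows from (18). ∎

**Lemma A.2.** *There is a constant $\Lambda$, depending only on the system matrices and $N$, with the following property. Let $T\ge1$ be an integer and let $c_j(\tilde{\mathbb P})\le c$. Let $\nu(H)$ be the largest number of disjoint intervals $I\subset[n_0,H)$, each with at most $T$ points, such that $\operatorname{osc}_I(\omega^j)^2>\Lambda T(1+cT)$. Then $\limsup_{H\to\infty}\tilde{\mathbb E}\nu(H)/H\le K/T$.*

*Proof.* Put $\vartheta^2=\Lambda T(1+cT)$. Each counted interval lies in a window $I_l=[n_0+lT,\,n_0+(l+2)T)$ with $0\le lT<H$. Let $\nu_l$ be the largest number of disjoint subintervals of $I_l$ on which $\operatorname{osc}(\omega^j)>\vartheta$.

By finite memory, each such subinterval has a left translate, by one of $0,\dots,n_0$, on which $\operatorname{osc}(\varepsilon)>\vartheta/K$. Thus $\nu_l\le(n_0+1)\nu'_l$, where $\nu'_l$ is the largest number of disjoint subintervals of $I_l^+$ with the latter property.

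The number $\nu'_l$ is obtained by scanning from the left and restarting as soon as the threshold is exceeded. The strong Markov property and Lemma A.1 give, for every integer $h\ge0$,

$$\mathbb P(\nu'_l\ge h)\le\mathbb P\big(\operatorname{osc}_{I_l^+}(\varepsilon)>\vartheta/K\big)^h\le\big(2e^{-\Lambda(1+cT)/K}\big)^h .$$

For large $\Lambda$, summing a geometric series yields $\mathbb Ee^{(1+cT)\nu_l}\le2$.

The variable $\nu_l$ is a function of $(y^j_t)_{t\in I_l^+}$. It is also a function of $(\varepsilon_t)_{t\in I_l^+}$, so under $\mathbb P$ it is independent of the earlier outputs of node $j$. Let $\Delta_t$ be the expected conditional divergence of $y^j_t$ given $y^j_0,\dots,y^j_{t-1}$. Applying (18) conditionally on the earlier outputs, and then the chain rule, gives

$$(1+cT)\,\tilde{\mathbb E}\nu_l\le\log2+\sum_{t\in I_l^+}\Delta_t .$$

Each $t$ belongs to at most $n_0+2$ of the intervals $I_l^+$, and $\limsup_HH^{-1}\sum_{t<H}\Delta_t=c_j\le c$. Summing over $l$, we conclude that

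$$\limsup_{H\to\infty}\frac{\tilde{\mathbb E}\nu(H)}H\le\frac{T^{-1}\log2+(n_0+2)c}{1+cT}\le\frac KT .\qquad∎$$
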